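# Sharp Sublinear Convergence of the Hybrid FR-CD Algorithm with Exact Line Search on a Class of Singular Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A lower bound is proved for the hybrid FR-CD conjugate gradient method of Deepho et al. with exact line search. The objective is $\frac12u^TBu+|v|^p/p$ on $\mathbb R^{n-1}\times\mathbb R$, with $B$ positive definite and $p>2$. From every starting point with $u\ne0$ and $v\neq0$ in an explicit slab around the minimizer, the error has exact order $k^{-p/(p-2)}$. This is the order of gradient descent with a fixed step. The proof uses a quantity that the safeguard of the method can never decrease. The same quantity shows that, on a strictly convex quadratic, the method terminates if and only if the safeguard is never active. For a two-variable benchmark function in the class, $k^2$ times the error has a limit, which is bounded below uniformly over these starting points. On that function the memoryless BFGS method with exact line search converges linearly.

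**Keywords:** Unconstrained optimization, Conjugate gradient method, Lower bound, Singular minimizer.

**2000 Mathematics subject classification:** 65K10, 90C52, 90C25.

## 1. INTRODUCTION

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth and has gradient $g$. A nonlinear conjugate gradient (CG) method for (1.1) generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Fletcher-Reeves (FR) [10], conjugate descent (CD) [9] and Hestenes-Stiefel (HS) [11] parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Deepho et al. [8] combined FR and CD in a three-term method modelled on the memoryless BFGS method [16]. Its denominator is the largest of the FR denominator, the CD denominator and $\lambda\|d_{k-1}\|\|g_k\|$. We call the last term the *safeguard*. For a bounded level set and a Lipschitz gradient, they proved that $\|g_k\|\to0$ under the Wolfe conditions
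$$f_{k+1}-f_k\le\theta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\theta<\sigma<1.\tag{1.3}$$
They gave no rate. In view of the link with BFGS, one may hope for a better order than that of gradient descent, at least from typical points near a solution.

Several limits on the speed of CG methods are known. Crowder and Wolfe [5] gave a quadratic on which a nonstandard first direction leads to linear convergence. Powell [14] showed that, on a convex quadratic with an arbitrary downhill first direction, CG either terminates or converges only linearly. He also observed [15] that FR can keep an unfavorable search angle indefinitely. For smooth strongly convex functions, Das Gupta et al. [6] computed examples on which CG methods do no better than steepest descent. Kuruzov et al. [12] constructed slow trajectories for a class of subspace methods.

These results rely on a nonstandard first direction or on a starting point chosen with the function. Results that cover all starting points are known on quadratics, for steepest descent [1] and for CG restarted every two steps [4]. At a singular minimizer, slow convergence is not inevitable: Davis et al. [7] obtained a nearly linear local rate under fourth-order growth by adapting the step size of gradient descent.

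In this paper we study the method of [8] with exact line search, for arbitrary $\lambda>0$, and prove the following.

* On $\frac12u^TBu+|v|^p/p$, in any dimension, $f_k$ has exact order $k^{-p/(p-2)}$ from **every** starting point near the minimizer that lies outside two invariant subspaces (Theorem 2.11).
* On a strictly convex quadratic, a single activation of the safeguard rules out both termination and superlinear convergence (Theorem 2.4).
* On the two-variable Extended Tridiagonal 1 function, $\lim k^2f_k$ exists for all such starting points and exceeds a positive constant that depends only on $\lambda$. Memoryless BFGS satisfies $f_{k+2}\le\frac{16}{81}f_k$ there (Theorems 3.1 and 3.2).

The exact steps in the first result satisfy (1.3) whenever $\theta\le1/p$. For such $\theta$, no improvement of the theorem in [8] can therefore promise a better order than gradient descent on these functions, even locally and for almost every start. To our knowledge, no sharp sublinear lower bound of this kind was known for a nonlinear CG method.

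Section 2 recalls the algorithm and proves the general results. Section 3 treats the benchmark function, and Section 4 concludes.

## 2. ALGORITHM AND THEORETICAL RESULTS

The method of [8] takes $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\left(\frac{\|g_k\|^2}{w_k}-\frac{\|g_k\|^2g_k^Td_{k-1}}{w_k^2}\right)d_{k-1}-t_k\frac{g_k^Td_{k-1}}{w_k}g_k,\tag{2.1}$$
where $0\le t_k<1$ and
$$w_k=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ -d_{k-1}^Tg_{k-1},\ \|g_{k-1}\|^2\},\qquad\lambda>0.$$
It terminates when $g_k=0$. Throughout, $f$ is strictly convex and $C^2$, it attains the minimum value $0$, and $\alpha_k$ minimizes $f$ along $d_k$.

Exactness gives $g_k^Td_{k-1}=0$ and $g_k^Td_k=-\|g_k\|^2$, so $t_k$ plays no role. Put
$$\Lambda=\frac1\lambda,\qquad q_k=\frac{d_k}{\|g_k\|^2},\qquad q_{-1}=0,\qquad r_k=\|g_k\|\|q_{k-1}\|.$$
Then (2.1) becomes
$$q_k=\omega_kq_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad \omega_k=\frac1{\max\{1,\lambda r_k\}}.\tag{2.2}$$
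We say that the safeguard is *active* at iteration $k$ if $\omega_k<1$.

Let $\tau_k=\omega_kr_k=\min\{r_k,\Lambda\}$, and let $g_k^\perp$ be the component of $g_k$ orthogonal to $q_k$. The two terms of $q_k$ in (2.2) are orthogonal, so
$$g_k^Tq_k=-1,\qquad \|g_k\|^2\|q_k\|^2=1+\tau_k^2,\qquad \|g_k^\perp\|=\tau_k/\|q_k\|.\tag{2.3}$$
With $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ and $\eta_k=\alpha_k\|g_k\|^2$, we also have
$$s_k=\eta_kq_k,\qquad y_k=A_ks_k,\qquad y_k^Tq_k=1,\qquad \eta_k=s_k^Ty_k=\frac1{q_k^TA_kq_k}.\tag{2.4}$$

**Remark 2.1.** The number $\tau_k$ is the tangent of the angle between $d_k$ and $-g_k$. With exact steps, the method is thus FR with a fixed cap on this angle. It is invariant under similarities of $\mathbb R^n$ and under multiplication of $f$ by a positive constant.

The analysis rests on the quantity
$$E_k=-\frac{g_k^Tg_{k+1}}{s_k^Ty_k},\tag{2.5}$$
which is defined whenever $g_k\ne0$. Note that $E_0=0$, and that $E_k>0$ implies $g_{k+1}\neq0$.

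**Lemma 2.2.** *If $k\ge1$ and $g_k\ne0$, then*
$$E_k=E_{k-1}+P_k+\omega_k\|g_k\|^2\,q_{k-1}^T(A_{k-1}-A_k)q_k,\tag{2.6}$$
*where*
$$P_k=\frac{(1-\omega_k)\left(\omega_k\|g_k\|^2+g_{k-1}^Tg_k\right)}{\eta_{k-1}}\ge0.$$

*Proof.* By (2.2), $g_k=\|g_k\|^2(\omega_kq_{k-1}-q_k)$. Since $g_{k+1}^Tq_k=0$ and $g_{k+1}^Tq_{k-1}=y_k^Tq_{k-1}$, it follows that
$$E_k=-\omega_k\|g_k\|^2q_{k-1}^TA_kq_k.$$
Also, by (2.2) and (2.4),
$$\eta_{k-1}\,q_{k-1}^TA_{k-1}q_k=y_{k-1}^Tq_k=\omega_k-1+\frac{g_{k-1}^Tg_k}{\|g_k\|^2}.$$
Hence
$$-\omega_k\|g_k\|^2q_{k-1}^TA_{k-1}q_k=\omega_kE_{k-1}+\frac{\omega_k(1-\omega_k)\|g_k\|^2}{\eta_{k-1}}=E_{k-1}+P_k,$$
which proves (2.6).

If $\omega_k=1$, then $P_k=0$. Otherwise $\omega_k=\Lambda/r_k$. Since $g_k\perp q_{k-1}$, (2.3) gives
$$|g_{k-1}^Tg_k|\le\|g_{k-1}^\perp\|\|g_k\|=\frac{\tau_{k-1}}{r_k}\|g_k\|^2\le\omega_k\|g_k\|^2.$$
Thus $P_k\ge0$. □

The last inequality uses the particular form of the safeguard, which imposes the same cap $\Lambda$ at iterations $k-1$ and $k$. Next we show that a positive $E_k$ keeps the method away from directions of small curvature. Let
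$$a_k=\frac{q_k^TA_kq_k}{\|q_k\|^2}.$$

**Lemma 2.3.** *If $A_k\preceq LI$ and $E_k>0$, then $a_k\ge\lambda^2E_k^2/L$.*

*Proof.* Since $g_{k+1}\perp q_k$,
$$-g_k^Tg_{k+1}=-(g_k^\perp)^T(g_k+\eta_kA_kq_k)\le\eta_k\|g_k^\perp\|\|A_kq_k\|.$$
Now $\|A_kq_k\|^2\le La_k\|q_k\|^2$, so (2.3) yields $E_k\le\tau_k\sqrt{La_k}\le\Lambda\sqrt{La_k}$. □

**Theorem 2.4.** *Let $f$ be a strictly convex quadratic whose Hessian has largest eigenvalue $L$. With exact line search, the method terminates if and only if the safeguard is never active. If it is first active at iteration $j$, then $E_j>0$ and*
$$f_{k+1}\ge\frac{E_j^2}{L^2+E_j^2}\,f_k,\qquad a_k\ge\frac{\lambda^2E_j^2}{L}\qquad\text{for all }k\ge j.$$

*Proof.* If the safeguard is never active, the method is linear CG and terminates within $n$ steps [11].

Otherwise, (2.6) reads $E_k=E_{k-1}+P_k$. Thus $E_{j-1}=0$, so $g_{j-1}^Tg_j=0$ and $E_j=P_j>0$. It follows that $E_k\ge E_j$ for all $k\ge j$, and the method never terminates. Lemma 2.3 gives the bound on $a_k$. Finally,
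$$E_j\eta_k\le-g_k^Tg_{k+1}\le y_k^Tg_{k+1}\le\sqrt{L\eta_k}\sqrt{2Lf_{k+1}}.$$
Since $\eta_k=2(f_k-f_{k+1})$, we obtain $E_j^2(f_k-f_{k+1})\le L^2f_{k+1}$. □

**Remark 2.5.** Activation does occur. For the Hessian $\operatorname{diag}(1,\kappa)$ and $g_0=(\sqrt\kappa,1)$, one finds $r_1=(\kappa-1)/(2\sqrt\kappa)$, which exceeds $\Lambda$ for large $\kappa$.

The next lemma bounds the total influence of one iteration on all later steps. For $i\ge k$, put $\Omega_{k,i}=\omega_{k+1}\cdots\omega_i$, with $\Omega_{k,k}=1$, and let
$$M_k=\sum_{i\ge k}\eta_i\Omega_{k,i}.$$

**Lemma 2.6.** *Suppose that the method does not terminate and that $f_i-f_{i+1}\ge b\|s_i\|^2$ for all $i\ge1$, where $b>0$. Let $c=(1+\lambda^2)^{-1/2}$ and $W=1/(b(1-c))$. Then, for $k\ge1$,*
$$M_k\|q_k\|\le W\|g_k\|,\qquad M_k\le W\|g_k\|^2.\tag{2.7}$$

*Proof.* By (2.3), $\omega_i\|q_{i-1}\|/\|q_i\|=\tau_i/\sqrt{1+\tau_i^2}\le c$. Hence $\eta_i\Omega_{k,i}\|q_k\|\le c^{i-k}\|s_i\|$.

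Let $S_N=\sum_{i=k}^{k+N-1}\|s_i\|$. The Cauchy-Schwarz inequality and convexity give
$$bS_N^2/N\le f_k-f_{k+N}\le\|g_k\|S_N,$$
so $S_N\le N\|g_k\|/b$. Therefore
$$M_k\|q_k\|\le\sum_{i\ge k}c^{i-k}\|s_i\|=(1-c)\sum_{N\ge1}c^{N-1}S_N\le W\|g_k\|.$$
The second inequality follows from $\|g_k\|\|q_k\|\ge1$. □

We now turn to singular minimizers, under the following assumptions.

**Assumption 2.7.** *The variable is $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, with $n\ge2$, and*
$$f(u,v)=\tfrac12u^TBu+\varphi(v),\qquad\varphi(v)=|v|^p/p,$$
*where $p>2$ and $B$ is symmetric with $\mu I\preceq B\preceq LI$, $\mu>0$.*

**Assumption 2.8.** *The starting point satisfies $u_0\ne0$, $v_0\ne0$ and $(p-1)|v_0|^{p-2}<\mu$.*

By symmetry we take $v_0>0$. Write
$$g_k=(Bu_k,h_k),\qquad h_k=\varphi'(v_k),\qquad q_k=(Q_k,-D_k).$$
To control the last term of (2.6), we must show that $v_k$ never reaches or crosses zero. For vectors $g=(G,h)$ and $q=(Q,-D)$, and for $0<m<\mu$, define
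$$\Phi_m(g,q)=h^2\|q\|^2-hD+mZ^T(B-mI)^{-1}Z,\qquad Z=hQ+DG.\tag{2.8}$$
The form of $\Phi_m$ is borrowed from the Uhlenbeck integrals of the Neumann system, whose discrete versions are studied in [13]. We verify directly the properties that we need.

**Lemma 2.9.** *The function (2.8) has the following properties.*

(a) *It is nondecreasing in $m$, and strictly increasing if $Z\ne0$.*

(b) *If $g\ne0$, $g^Tq=0$ and $0<\omega\le1$, then $\Phi_m(g,\omega q-g/\|g\|^2)\le\omega\,\Phi_m(g,q)$.*

(c) *If $g^Tq=-1$, $A=\operatorname{diag}(B,m)$ and $\eta=1/(q^TAq)$, then replacing $g$ by $g+\eta Aq$ changes $Z$ into $Z+\eta D(B-mI)Q$ and leaves $\Phi_m$ unchanged.*

*Proof.* Part (a) is clear in an eigenbasis of $B$.

In (b), the new value of $Z$ is $\omega Z$. The terms $h^2\|q\|^2$ and $hD$ become $\omega^2h^2\|q\|^2+h^2/\|g\|^2$ and $\omega hD+h^2/\|g\|^2$. The new value of $\Phi_m$ is therefore
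$$\omega^2\left(h^2\|q\|^2+mZ^T(B-mI)^{-1}Z\right)-\omega hD\le\omega\,\Phi_m(g,q).$$

In (c), $h$ becomes $h-\eta mD$ and $G$ becomes $G+\eta BQ$, which gives the stated change in $Z$. We have
$$Q^TZ=h\|q\|^2-D,\qquad Q^T(B-mI)Q=1/\eta-m\|q\|^2.$$
Hence the last term of $\Phi_m$ increases by
$$2\eta mDh\|q\|^2-\eta mD^2-\eta^2m^2D^2\|q\|^2.$$
The expression $h^2\|q\|^2-hD$ decreases by the same amount. □

**Lemma 2.10.** *Let Assumptions 2.7 and 2.8 hold, with $v_0>0$. Then, for every $k\ge0$,*
$$0<v_{k+1}<v_k,\qquad D_k>0,\qquad \Phi_{\varphi''(v_k)}(g_k,q_k)\le0.\tag{2.9}$$
*Moreover, $E_k$ is strictly increasing and $f_k-f_{k+1}\ge\eta_k/p$.*

*Proof.* We use induction. Suppose that $0<v_k\le v_0$, $u_k\ne0$, $D_k>0$ and $\Phi_{\varphi''(v_k)}(g_k,q_k)\le0$. This holds for $k=0$, by Lemma 2.9(b) with $q=0$.

Let $\tilde m=h_k/v_k$, so that $0<\tilde m<\varphi''(v_k)$. Consider the quadratic
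$$\tilde f(u,v)=\tfrac12u^TBu+\tfrac12\tilde mv^2.$$
Its gradient agrees with that of $f$ at $x_k$ and on the hyperplane $v=0$. Let $\tilde g=(\tilde G,\tilde h)$ be its gradient at its minimizer on the ray $x_k+\eta q_k$, $\eta>0$. By Lemma 2.9(c) and (a),
$$\Phi_{\tilde m}(\tilde g,q_k)=\Phi_{\tilde m}(g_k,q_k)\le\Phi_{\varphi''(v_k)}(g_k,q_k)\le0.\tag{2.10}$$
Since $D_k>0$, this forces $\tilde h\ge0$.

Suppose that $\tilde h=0$. Then the left side of (2.10) is nonnegative, so equality holds throughout. The vector $Z$ of the pair $(\tilde g,q_k)$ vanishes by (2.8), and that of $(g_k,q_k)$ vanishes by Lemma 2.9(a). Lemma 2.9(c) now gives $Q_k=0$, and then $D_kBu_k=0$. This is a contradiction, so $\tilde h>0$.

The ray therefore meets the hyperplane $v=0$ strictly beyond the minimizer of $\tilde f$. At that point the derivative of $\tilde f$ along the ray is positive, and so is that of $f$. Hence $0<v_{k+1}<v_k$.

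It follows that $A_k=\operatorname{diag}(B,m_k)$, where
$$\varphi''(v_{k+1})<m_k<\varphi''(v_k).\tag{2.11}$$
By Lemma 2.9,
$$\Phi_{\varphi''(v_{k+1})}(g_{k+1},q_{k+1})\le\Phi_{m_k}(g_{k+1},q_{k+1})\le\omega_{k+1}\Phi_{m_k}(g_{k+1},q_k)=\omega_{k+1}\Phi_{m_k}(g_k,q_k)\le0.$$
Also $D_{k+1}=\omega_{k+1}D_k+h_{k+1}/\|g_{k+1}\|^2>0$. Finally $u_{k+1}\neq0$, since otherwise $g_{k+1}^Tq_k=-h_{k+1}D_k\ne0$. This completes the induction.

By (2.6) and (2.11),
$$E_k-E_{k-1}\ge\omega_k\|g_k\|^2(m_{k-1}-m_k)D_{k-1}D_k>0.$$

For the last claim, put $\Delta=v_k-v_{k+1}$ and $e=u_k-u_{k+1}$. Then $\eta_k=e^TBe+m_k\Delta^2$. Since $g_{k+1}^Ts_k=0$,
$$f_k-f_{k+1}=\tfrac12e^TBe+R,\qquad R=\varphi(v_k)-\varphi(v_{k+1})-h_{k+1}\Delta.$$
Using $m_k\Delta=v_k^{p-1}-v_{k+1}^{p-1}$, we find
$$pR-m_k\Delta^2=v_{k+1}\left(m_k-\varphi''(v_{k+1})\right)\Delta\ge0.$$
Thus $f_k-f_{k+1}\ge\eta_k/p$. □

We can now prove the main result.

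**Theorem 2.11.** *Let Assumptions 2.7 and 2.8 hold, let $\lambda>0$, and let $\{x_k\}$ be generated by (2.1) with exact line search. Then the method never terminates, and its steps satisfy (1.3) whenever $\theta\le1/p$. There are constants $c_1,c_2,c_3>0$, depending on $f$, $\lambda$ and $x_0$, such that for all $k\ge1$,*
$$c_1k^{-p/(p-2)}\le f_k\le c_2k^{-p/(p-2)},\qquad\|g_k\|\ge c_3k^{-(p-1)/(p-2)}.$$

*Proof.* The first two claims follow from Lemma 2.10, because $-g_k^Ts_k=\eta_k$ and $g_{k+1}^Td_k=0$.

*Upper bound.* This is the usual Łojasiewicz argument (compare [3]). By Lemma 2.10, (2.3) and (2.4),
$$f_k-f_{k+1}\ge\frac{\|g_k\|^2}{pL(1+\Lambda^2)}.$$
Put $U_k=u_k^TBu_k$. We have $\|g_k\|^2\ge\mu U_k+v_k^{2p-2}$, and on the level set this is at least a positive constant times $f_k^{2-2/p}$. Hence $f_k^{-(1-2/p)}$ increases by at least a fixed amount at each step. This gives the upper bound, and in particular $v_k\to0$.

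*Lower bound.* By Lemmas 2.10 and 2.3, for $k\ge1$,
$$a_k\ge\frac{\lambda^2E_1^2}{L}>0,\qquad f_k-f_{k+1}\ge\frac{a_k}{p}\|s_k\|^2.\tag{2.12}$$
So Lemma 2.6 applies. Iterating (2.2), we get
$$D_i=\Omega_{k,i}D_k+\sum_{j=k+1}^i\Omega_{j,i}\frac{h_j}{\|g_j\|^2}.$$
Multiply by $\eta_i$ and sum over $k\le i<N$. Since $h_j$ decreases, (2.7) gives
$$v_k-v_N\le M_kD_k+W(N-k-1)v_k^{p-1},\qquad N>k\ge1.\tag{2.13}$$

We claim that there is $k_0\geq1$ such that
$$M_kD_k\le2v_k/p\qquad\text{for all }k\ge k_0.\tag{2.14}$$
First we bound $D_k$. Let $m=\varphi''(v_k)=(p-1)h_k/v_k$, and work in an orthonormal eigenbasis of $B$, with eigenvalues $b_l$. In the notation of (2.8), the Cauchy-Schwarz inequality gives, for each component $l$,
$$D^2G_l^2=(Z_l-hQ_l)^2\le\frac{b_l}{m}\left(\frac{mZ_l^2}{b_l-m}+h^2Q_l^2\right).$$
Multiply by $m/b_l$, sum over $l$ and use (2.9). The result is $mD_k^2U_k\le h_kD_k-h_k^2D_k^2$, that is,
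$$D_k\le\frac{v_k}{(p-1)U_k+v_k^p}.\tag{2.15}$$
Next we bound $M_k$. For $i\ge k$,
$$\begin{aligned}\eta_i=-s_i^T(g_i+g_{i+1})&=U_i-U_{i+1}+(h_i+h_{i+1})(v_i-v_{i+1})\\&\le U_i-U_{i+1}+v_k^{p-2}(v_i^2-v_{i+1}^2).\end{aligned}$$
Since $\Omega_{k,i}\le1$, summation gives $M_k\le U_k+v_k^p$.

If $U_k\ge v_k^p$, this bound and (2.15) imply (2.14). If $U_k<v_k^p$, then $\|g_k\|^2\le LU_k+v_k^{2p-2}\le2Lv_k^p$, and (2.7) gives
$$M_kD_k\le W\sqrt{2L}\,v_k^{p/2}.$$
This is at most $2v_k/p$ for large $k$, because $p>2$ and $v_k\to0$. The claim follows.

Let $\varepsilon=\frac12(1-2/p)$. By (2.13) and (2.14),
$$v_N\ge2\varepsilon v_k-W(N-k-1)v_k^{p-1},\qquad N>k\ge k_0.\tag{2.16}$$
Take $N$ so large that $v_N<\varepsilon v_{k_0}$, and let $k$ be the largest index with $v_N<\varepsilon v_k$. Then $k_0\le k<N$, and (2.16) gives $WNv_k^{p-2}>\varepsilon$. By the choice of $k$, and by (2.16) with $k+1$ in place of $N$,
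$$v_N\ge\varepsilon v_{k+1}\ge2\varepsilon^2v_k\ge2\varepsilon^2\left(\frac{\varepsilon}{WN}\right)^{1/(p-2)}.$$
Since $f_N\ge v_N^p/p$ and $\|g_N\|\ge v_N^{p-1}$, both lower bounds hold for large $N$. Every $v_N$ is positive, so they hold for all $N\ge1$ after the constants are decreased. □

**Remark 2.12.** Gradient descent with a small fixed step $\alpha$ gives $v_{k+1}=v_k-\alpha v_k^{p-1}$, and hence the same order $k^{-p/(p-2)}$.

None of the three conditions in Assumption 2.8 can be dropped. If $u_0=0$, the method terminates in one step. If $v_0=0$, it runs on a quadratic. If $B=I$ and $v_0=1$, then $g_0=x_0$ and it again terminates in one step.

## 3. A BENCHMARK EXAMPLE

Problems 89–91 of [8] use the Extended Tridiagonal 1 function. It is a sum of identical two-variable blocks [2] of the form
$$f(\xi_1,\xi_2)=(\xi_1+\xi_2-3)^2+(\xi_1-\xi_2+1)^4.$$
When all blocks start from the same point, Remark 2.1 reduces the run to a single block. The similarity $u=\sqrt2(\xi_1+\xi_2-3)$, $v=\sqrt2(\xi_1-\xi_2+1)$ turns that block into
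$$f(u,v)=\frac{u^2}{2}+\frac{v^4}{4}.\tag{3.1}$$
The constant $c_1$ of Theorem 2.11 depends on the starting point. For (3.1) we can remove this dependence in the limit.

**Theorem 3.1.** *Apply (2.1) with exact line search to (3.1), with $u_0v_0\ne0$ and $3v_0^2<1$. Then $\lim_{k\to\infty}k^2f_k$ exists. It is at least a positive constant that depends only on $\lambda$, and it is at least $\lambda^{12}/24$ when $\lambda\le\frac12$.*

*Proof.* Take $v_0>0$ and put $z_k=|u_k|/h_k$.

*Step 1: the asymptotic recursion.* For $k\ge1$ we have $g_k^Tg_{k+1}<0$, so $u_ku_{k+1}<0$ and $z_kz_{k+1}>1$. Since $q_k\perp g_{k+1}$,
$$a_k=\frac{1+m_kz_{k+1}^2}{1+z_{k+1}^2},\qquad v_k-v_{k+1}=z_{k+1}(z_kh_k+z_{k+1}h_{k+1}).\tag{3.2}$$
By (2.12) and $m_k\to0$, the sequence $z_k$ is bounded. It is then also bounded away from zero. By (3.2), $v_k-v_{k+1}=O(v_k^3)$, so $h_{k+1}/h_k\to1$.

In the plane,
$$\tau_k=\frac{|g_k^Tg_{k+1}|}{|\det(g_k,g_{k+1})|},\qquad r_{k+1}=\frac{\|g_{k+1}\|^2}{|\det(g_k,g_{k+1})|},\qquad \eta_k=(u_k-u_{k+1})^2(1+m_kz_{k+1}^2).$$
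Therefore
$$\tau_k=\frac{z_kz_{k+1}-1}{z_k+z_{k+1}},\qquad r_{k+1}=z_{k+1}-\tau_k+o(1),\qquad E_k=\frac{\tau_k}{z_k+z_{k+1}}+o(1).\tag{3.3}$$
In particular $E_k$ is bounded, so it increases to a limit $E>0$.

*Step 2: limit sequences.* Every sequence $k_i\to\infty$ has a subsequence along which $z_{k_i+j}$ and $\tau_{k_i+j}$ converge for each $j\in\mathbb Z$. In this step, $z_j$ and $\tau_j$ denote these limits. By (3.3),
$$\tau_j=\frac{z_jz_{j+1}-1}{z_j+z_{j+1}}=E(z_j+z_{j+1}),\qquad\tau_j=\min\{\Lambda,\ z_j-\tau_{j-1}\}.\tag{3.4}$$
Since
$$z_j-\tau_j=\frac{1+z_j^2}{z_j+z_{j+1}},\qquad z_j-\tau_{j-1}=\frac{1+z_j^2}{z_{j-1}+z_j},$$
both $\tau_{j-1}$ and $\tau_j$ solve the equation $t(z_j-t)=E(1+z_j^2)$.

Call the index $j$ *free* if $\tau_{j-1}+\tau_j=z_j$. If $j$ is not free, then $\tau_{j-1}$ and $\tau_j$ are the same root, and (3.4) gives
$$\tau_{j-1}=\tau_j=\Lambda,\qquad z_j>2\Lambda.\tag{3.5}$$

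The positive numbers $X_j=z_j-\tau_j$ and $Y_j=z_{j+1}-\tau_j$ satisfy
$$X_jY_j=1+\tau_j^2,\qquad X_j+Y_j=(1/E-2)\tau_j.\tag{3.6}$$
Thus $X_j+Y_j>2\tau_j$, and we may write $1/E-2=2\cosh\delta$ with $\delta>0$. If $j$ and $j+1$ are both free, then $X_j=\tau_{j-1}$ and $Y_j=\tau_{j+1}$, so
$$\tau_{j-1}+\tau_{j+1}=2\tau_j\cosh\delta.\tag{3.7}$$
Since $2E\le\tau_j\le\Lambda$, (3.7) cannot hold on a half-line, where it would make the second differences of a bounded sequence uniformly positive. Hence non-free indices occur infinitely often in both directions.

After a shift, let $0$ and $N+1$ be consecutive non-free indices, with $N\ge0$. By (3.5), $\tau_0=\tau_N=\Lambda$.

* If $N=0$, then $(X_0-\Lambda)(Y_0-\Lambda)>0$. By (3.6), this says that $2\sinh(\delta/2)<\lambda$.
* If $N\ge1$, then (3.7) and $\tau_0=\tau_N$ give $\tau_j=C\cosh((j-N/2)\delta)$ for $0\le j\le N$, with some $C>0$. Since $Y_0=\tau_1$, (3.6) gives $\tau_1(2\tau_0\cosh\delta-\tau_1)-\tau_0^2=1$, that is, $C\sinh\delta=1$. Therefore
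$$\cosh(N\delta/2)=\Lambda\sinh\delta,\tag{3.8}$$
which implies $2\sinh(\delta/2)\ge\lambda$.

So $\delta$ determines $N$ and the block $\tau_0,\dots,\tau_N$. Since $\delta$ depends only on $E$, all limit sequences $(\tau_j)$ are shifts of one sequence of period $N+1$. Let $T$ be the mean of $\tau_j^2$ over a period. Then $0<T\le\Lambda^2$.

*Step 3: the limit.* We return to the actual run. By Step 2, the mean of $\tau_k^2$ over $N+1$ consecutive indices tends to $T$. By (3.2) and (3.3),
$$v_{k+1}^{-2}-v_k^{-2}=2z_{k+1}(z_k+z_{k+1})+o(1)=\frac{\tau_k^2}{E^2}+z_{k+1}^2-z_k^2+o(1).$$
Summation gives $v_k^{-2}/k\to T/E^2$. Since $u_k=O(v_k^3)$,
$$\lim_{k\to\infty}k^2f_k=\frac{E^4}{4T^2}\ge\frac{\lambda^4}{4\,(2\cosh(\delta/2))^8}.$$

It remains to bound $\delta$. By Step 2, we have $2\sinh(\delta/2)\le\lambda$ if $N\le1$, and $\tanh\delta=\lambda$ if $N=2$. If $N\ge3$, then (3.8) gives $e^{\delta/2}<\Lambda$. Thus $\delta$ is bounded in terms of $\lambda$ alone.

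For $\lambda\le\frac12$, all three cases give $e^{\delta/2}\le\Lambda$, so $2\cosh(\delta/2)\le\Lambda+\lambda\le\frac54\Lambda$. Since $4(5/4)^8<24$, the proof is complete. □

We now compare with the method on which (2.1) was modelled. With exact line search, the memoryless BFGS direction [8, (2.2)] reduces to (1.2) with $\beta_k=\beta_k^{HS}$. It is a descent direction and satisfies $d_k^Ty_{k-1}=0$.

**Theorem 3.2.** *Apply the memoryless BFGS method with exact line search to (3.1), from any starting point. Then $f_{k+1}\le\frac{16}{81}f_{k-1}$ for every $k\ge1$ with $g_k\ne0$.*

*Proof.* Write $x_{k-1}=(\bar u,\bar v)$ and $x_k=(u,v)$. Then
$$y_{k-1}=(u-\bar u,\ v^3-\bar v^3)\ne0,\qquad u(u-\bar u)+v^3(v-\bar v)=0.$$
If $v=0$, then $u=\bar u$. So $d_k$ is parallel to the $u$-axis and $x_{k+1}=0$.

Otherwise put $t=\bar v/v$ and $\rho=1+t+t^2$. The vector $(\rho u,v)$ is orthogonal to $y_{k-1}$, and hence parallel to $d_k$. The search line therefore contains the points $((1-\rho)u,0)$ and $(0,v')$, where
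$$v'=\left(1-\frac1\rho\right)v=\frac{1+t}{\rho}\,\bar v.$$
If $-1\le t\le0$, then $\frac34\le\rho\le1$, and the first point gives $f_{k+1}\le f_k/16$. If $0<t\le1$, then $|v'|\le\frac23|v|$. If $|t|>1$, then $3|1+t|\le2\rho$, so $|v'|\le\frac23|\bar v|$. In the last two cases the second point gives $f_{k+1}\le(\frac23)^4f_{k-1}$. □

**Remark 3.3.** From every starting point of Theorem 3.1, the hybrid method needs a number of iterations of exact order $\epsilon^{-1/2}$ to reach $f_k\le\epsilon$. Memoryless BFGS needs $O(\log(1/\epsilon))$.

These statements are asymptotic, and the constant in Theorem 3.1 is very small for $\lambda=0.01$. They do not conflict with the experiments in [8], which use a fixed tolerance, Wolfe steps and a starting point outside the strip $3v^2<1$.

## 4. CONCLUSIONS

With exact line search, the safeguard of the hybrid FR-CD method never decreases the normalized loss of orthogonality $E_k$, and a positive $E_k$ excludes search directions of small curvature. On strictly convex quadratics, one activation therefore destroys finite termination. On the functions of Assumption 2.7, the method has exactly the order of fixed-step gradient descent from every start satisfying Assumption 2.8, for every $\lambda>0$.

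The proofs use exact steps and, in the singular case, a separable objective with one degenerate variable. Whether similar bounds hold from almost every start at general singular minimizers, or for practical inexact line searches, is left open.

## REFERENCES

1. H. Akaike, On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method, *Annals of the Institute of Statistical Mathematics*, **11**, (1959), 1-16.
2. N. Andrei, An Unconstrained Optimization Test Functions Collection, *Advanced Modeling and Optimization*, **10**(1), (2008), 147-161.
3. H. Attouch, J. Bolte, On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features, *Mathematical Programming*, **116**, (2009), 5-16.
4. M. J. Colbrook, G. Stepaniants, A. Townsend, A Proof of the Forsythe Conjecture for the Two-Step Restarted Conjugate Gradient Method, arXiv:2608.02852, (2026).
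5. H. P. Crowder, P. Wolfe, Linear Convergence of the Conjugate Gradient Method, *IBM Journal of Research and Development*, **16**, (1972), 431-433.
6. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses, arXiv:2301.01530, (2023).
7. D. Davis, D. Drusvyatskiy, L. Jiang, Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth, arXiv:2409.19791, (2024).
8. J. Deepho, A. B. Abubakar, M. Malik, A. H. Ibrahim, A. I. Kiri, An Efficient FR-CD-Like Algorithm for Unconstrained Optimization, (2026).
9. R. Fletcher, *Practical Methods of Optimization*, John Wiley & Sons, 2013.
10. R. Fletcher, C. M. Reeves, Function Minimization by Conjugate Gradients, *The Computer Journal*, **7**(2), (1964), 149-154.
11. M. R. Hestenes, E. Stiefel, Methods of Conjugate Gradients for Solving Linear Systems, *Journal of Research of the National Bureau of Standards*, **49**(6), (1952), 409-436.
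12. I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter, arXiv:2611.00727, (2026).
13. J. Moser, A. P. Veselov, Discrete Versions of Some Classical Integrable Systems and Factorization of Matrix Polynomials, *Communications in Mathematical Physics*, **139**, (1991), 217-243.
14. M. J. D. Powell, Some Convergence Properties of the Conjugate Gradient Method, *Mathematical Programming*, **11**, (1976), 42-49.
15. M. J. D. Powell, Restart Procedures for the Conjugate Gradient Method, *Mathematical Programming*, **12**, (1977), 241-254.
16. D. F. Shanno, Conjugate Gradient Methods with Inexact Searches, *Mathematics of Operations Research*, **3**(3), (1978), 244-256.
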